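# How Many Neighbors Must Be Correct? Sharp Tolerance Thresholds for Smoothing in Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* Neighborhood smoothing estimates the connection probabilities of a multi-layer network at a fast oracle rate when all but a vanishing fraction of the selected neighbors are correct. We ask what fraction must be correct if the neighborhoods may be repaired in polynomial time. Each of $n$ nodes has a list of proposed neighbors, of which a fraction $q$ is correct. The lists are otherwise chosen by an adversary who has seen the data. We consider Lipschitz multi-layer graphons with $K\le n$ layers and lists of optimal length, and state rates up to logarithmic factors. When $K\ge\sqrt n$, every fixed $q>0$ yields the oracle rate $(n^2K)^{-2/5}$. When $K\le\sqrt n$, every fixed $q>1/2$ yields the oracle rate $n^{-1}$. For $0<q\le1/2$ the rate becomes $n^{-3/4}K^{-1/2}$, and no low-degree polynomial improves on it. The upper bounds come from one semidefinite program with two choices of metric.

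*Key words and phrases:* Breakdown point, Graphon estimation, Low-degree polynomials, Multi-layer networks, Neighborhood smoothing.

## 1. Introduction

Trade in different goods, brain activity in different subjects and contacts on different platforms all produce several networks on one set of nodes. A basic task is to estimate the probability of each edge in each layer. Every edge is observed only once, so an estimator must pool observations from similar nodes and similar layers. The difficulty lies in deciding which ones are similar.

Existing guarantees fall into two groups. The first concerns methods that use the network alone. For one Lipschitz layer, least squares attains the rate $\log n/n$ by exhaustive search (Gao, Lu and Zhou, 2015). In polynomial time, neighborhood smoothing attains $(\log n/n)^{1/2}$ (Zhang, Levina and Zhu, 2017), and singular value thresholding attains $n^{-2/3}$ (Xu, 2018). Low-degree polynomials cannot beat $n^{-3/4}$ up to logarithms (Luo and Gao, 2024). He et al. (2026) extend neighborhood smoothing to several layers, with rate $\{\log n/(nK)\}^{1/3}+(\log n/n)^{1/2}$.

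The second group assumes that the similar nodes are known, or nearly so. Song and Olhede (2026) analyze multi-layer histograms with oracle labels. Closest to our work, Guo et al. (2026) extend the iterative method of Qin, Yu and Li (2021) to several layers. Their Theorem 2 shows that their oracle bound survives if the fraction of wrongly selected neighbors is at most of the order of the square root of that bound. For $K\asymp n$, this fraction is about $n^{-1/2}$.

Plain averaging can tolerate no more. Take two communities with connection probabilities $3/4$ within and $1/4$ between. If a fraction $\varepsilon$ of each list comes from the wrong community, the bias is $\varepsilon(1-\varepsilon)$. This leaves open how many wrong neighbors an efficient estimator can tolerate when it is free to do more than average.

The question resembles list-decodable mean estimation (Charikar, Steinhardt and Valiant, 2017) and the recovery of communities from preference lists (Balcan et al., 2013). However, a robust mean of $s$ listed rows still has error of order $1/s$. The oracle reaches $1/s^2$ by averaging rows and columns together, and here both are contaminated.

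We make three contributions.

- First, we show that any fixed positive fraction of correct neighbors gives the oracle rate once the number of layers reaches the list length. No information on neighboring layers is needed.

- Second, we show that any fixed majority of correct neighbors gives the oracle rate for every $K\le n$, including $K=1$. The tolerated error fraction thus rises from a vanishing quantity to any constant below $1/2$.

- Third, we show that the threshold $1/2$ is sharp for low-degree polynomials when there are few layers. With exactly half of the neighbors correct, we prove a lower bound that matches our upper bound up to logarithms.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials below.

## 2. Methodology

### 2.1 Notation and model

We observe symmetric adjacency matrices $A^1,\dots,A^K$ with zero diagonal. Their entries above the diagonal are independent, with
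$$A^k_{ij}\sim\mathrm{Bernoulli}(P^k_{ij}),\qquad P^k_{ij}=f(\xi_i,\xi_j,\eta_k).$$
The graphon $f$ is symmetric in its first two arguments. The positions $\xi_i,\eta_k\in[0,1]$ are fixed and unknown, and random positions are covered by conditioning. The loss and the distance between nodes are
$$\ell(\widehat P)=\frac1{n^2K}\sum_k\|\widehat P^k-P^k\|_F^2,\qquad d_{ij}^2=\frac1{nK}\sum_k\|P^k_{i\cdot}-P^k_{j\cdot}\|^2 .$$

Node $i$ has an unknown oracle neighborhood $S_i\subseteq[n]$. We are given lists $\widehat S_i\subseteq[n]$ of size $s$. They have *precision* $q$ if
$$|\widehat S_i\cap S_i|\ge qs\qquad\text{for every } i.$$
The lists may depend arbitrarily on $A$ and $P$. In particular, they may have been estimated from the same data.

Throughout, $n$ is large, $\lambda=\log n$, $K\le n$ and $\lambda\le s\le n$. For matrices, $\|\cdot\|$ is the operator norm.

For evenly spread positions, an oracle that averages over $s$ nodes and $t$ layers has squared bias $O\{s^2/n^2+(t-1)^2/K^2\}$ and variance $O\{1/(s^2t)\}$, ignoring the empty diagonal. Optimizing over $t$ and allowing logarithmic factors gives our benchmark, the *oracle rate*
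$$\rho(s)=\frac{s^2}{n^2}+\min\Big\{\frac{\lambda^2}{s^2},\Big(\frac{\lambda^2}{s^2K}\Big)^{2/3}\Big\}.\tag{2.1}$$
At the length $s\asymp(n\log n)^{1/2}$ used by Guo et al. (2026), $\rho(s)\asymp\log n/n$. This is the first term of their oracle bound.

### 2.2 Neighborhood repair for multi-layer networks

Two nodes that both list $j$ correctly are close to each other. We therefore search for an averaging matrix built from the reverse lists $V_j=\{i:j\in\widehat S_i\}$, whose sizes sum to $ns$. Let $\mathcal X$ consist of the matrices $X=\sum_{j=1}^nX^{(j)}$ such that
$$X^{(j)}\succeq0,\quad \operatorname{supp}X^{(j)}\subseteq V_j\times V_j,\quad \operatorname{tr}X^{(j)}\le\frac1{qs},\quad X\mathbf 1=\mathbf 1,\quad 0\le X_{il}\le X_{ll}.$$
This is a localized form of the $k$-means relaxation of Peng and Wei (2007). We maximize $\langle G,X\rangle$ over $\mathcal X$ for one of two similarity matrices $G$.

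**Plain metric.** For $i\ne l$, let $G_{il}=\sum_k(A^kA^k)_{il}$. Set $G_{ii}=G_{i\nu(i)}$, where $\nu(i)$ minimizes $\max_{l\notin\{i,a\}}|G_{il}-G_{al}|$ over $a\ne i$. This criterion comes from Zhang, Levina and Zhu (2017), and a related diagonal correction appears in Bunea et al. (2020).

**Shared-neighbor metric.** For an integer $p\ge0$, with $0^0=1$, let
$$H_{il}=\frac{|V_i\cap V_l|}{s^2}\Big(\frac{|\widehat S_i\cap\widehat S_l|}{s}\Big)^p,\qquad M=H(I+H)^{-1},\qquad G=\sum_kA^kMA^k .$$
Counting shared neighbors goes back to Jarvis and Patrick (1973). Here $M$ reduces the noise by averaging columns before rows are compared. The power $p$ amplifies a small majority, and $(I+H)^{-1}$ limits the influence of nodes that appear in many lists.

> **Algorithm 1** (Neighborhood repair).
>
> **Input:** $A^1,\dots,A^K$, the lists, $q$, and a choice of metric.
>
> 1. Compute $\widehat X\in\arg\max_{X\in\mathcal X}\langle G,X\rangle$.
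> 2. Repeat $R=\lceil4n\lambda/(qs)\rceil$ times: draw a center $l$ with probability $\widehat X_{ll}/\operatorname{tr}\widehat X$, and form a new group that each unassigned node $i$ joins with probability $\widehat X_{il}/\widehat X_{ll}$. Put the remaining nodes in one last group.
> 3. Let $\Pi$ be the projection that averages within groups. Form the $K\times n^2$ matrix with rows $\operatorname{vec}(\Pi A^k\Pi)$. Keep its singular values above $2\tau$, where $\tau^2=C_0(R^2+n\lambda)$ for a large absolute constant $C_0$.
>
> **Output:** the rows of the result, reshaped as $\widehat P^1,\dots,\widehat P^K$.

Step 2 is randomized rounding in the style of Kleinberg and Tardos (2002). Every step takes polynomial time, with the usual convention of ignoring numerical precision.

## 3. Theoretical Properties

**Assumption 1.** The graphon is $L$-Lipschitz in each argument. For each $i$, at least two other nodes have positions within $L\lambda/n$ of $\xi_i$.

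**Assumption 2.** If $j\in S_i$, then $d_{ij}\le h:=Ls/n$.

Suppose that $f$ is Lipschitz and the node positions are independent and uniform. Then both assumptions hold with high probability for a large enough $L$. One may take $S_i$ to be the $s$ nearest nodes in the distance $d$, or a latent interval $\{j:|\xi_i-\xi_j|\le Cs/n\}$.

Write $\bar\ell$ for the loss of Algorithm 1 averaged over the coins of Step 2. The lists are fixed before these coins are drawn.

**Theorem 1.** *Fix $q>0$, and let Assumptions 1 and 2 hold. With probability at least $1-n^{-3}$, simultaneously for all lists of precision $q$, Algorithm 1 with the plain metric satisfies*
$$\bar\ell\le C(L,q)\Big\{\rho(s)+\sqrt{\frac{\log n}{snK}}\Big\}.$$
*If $K\ge s$, then $\bar\ell\le2C(L,q)\rho(s)$.*

With many layers, therefore, the lists may be almost entirely wrong. Removing the second term for small $K$ takes a correct majority and one of two structural conditions.

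**Assumption 3.** At least one of the following holds.

(a) The relation $j\in S_i$ is symmetric, and each set $N_a=\bigcup_{i\in S_a}S_i$ has at most $\kappa s$ members, for a constant $\kappa\ge1$.

(b) The lists are mutual: $j\in\widehat S_i$ if and only if $i\in\widehat S_j$.

Condition (a) holds with high probability for latent intervals under uniform sampling, and it puts no restriction on the adversary. Under (a), choose $p\ge1$ with $\sqrt\kappa(1-q)^p\le q^{p+1}/2$, which is possible when $q>1/2$. Under (b), set $p=0$ and $\kappa=1$.

**Theorem 2.** *Fix $q>1/2$, and let Assumptions 1 and 2 hold. Use the shared-neighbor metric if $K\le s$ and the plain metric otherwise. With probability at least $1-n^{-3}$, simultaneously for all lists of precision $q$ for which Assumption 3 holds,*
$$\bar\ell\le C(L,q,\kappa)\,\rho(s).$$

The theorem also applies to layer-specific lists, one layer at a time. With $s\asymp(n\log n)^{1/2}$, it gives error $O(\log n/n)$ in every layer even if 49% of every list is wrong.

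We next show that the majority is needed. An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $A$. Its coefficients may be arbitrary functions of the lists and the layer positions. Failure at polylogarithmic degree is standard evidence of computational hardness (Schramm and Wein, 2022), but it does not rule out every polynomial-time algorithm.

**Theorem 3.** *Let $s$ be even, $D\ge1$, and $(snK)^{-1/2}>\rho(s)$. There is a prior on instances with lists of precision $1/2$ under which every estimator of degree $D$ satisfies*
$$\mathbb E\,\ell(\widehat P)\ge\frac{c}{D^{30}\sqrt{snK}},$$
*where $c>0$ is absolute. Every instance satisfies Assumptions 1, 2, 3(a) and 3(b), with $L=1$ and $\kappa=4$.*

Thus the extra term in Theorem 1 is sharp, up to logarithms, whenever it dominates. For lists of the best length we obtain the following classification.

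**Corollary 1.** *Let $\rho_*=\min\{n^{-1},(n^2K)^{-2/5}\}$, and let $s\asymp n\sqrt{\rho_*}$ be even. Under Assumptions 1–3 with fixed $L\ge1$ and $\kappa\ge4$, Algorithm 1 attains the following rates up to logarithmic factors.*

| | $q>1/2$ | $0<q\le1/2$ |
|---|---|---|
| $1\le K\le\sqrt n$ | $n^{-1}$ | $n^{-3/4}K^{-1/2}$ |
| $\sqrt n\le K\le n$ | $(n^2K)^{-2/5}$ | $(n^2K)^{-2/5}$ |

*Up to such factors, the upper right rate is optimal among estimators of polylogarithmic degree. The other three are optimal among all estimators.*

The jump in the first row is computational, since least squares attains $\log n/n$ without lists. At $q=1/2$, the adversary can match every correct neighbor with a node carrying the opposite signal, so that averaging over a list erases the signal. A majority prevents this cancellation. With enough layers, rows can be compared accurately without first averaging columns, and the cancellation does no harm.

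Theorem 3 uses worst-case positions. The threshold persists under uniform sampling of the nodes, with a weaker exponent.

**Proposition 1.** *Let the $\xi_i$ be independent and uniform, $\eta_k=k/K$, $K\le\sqrt n$, $s\asymp\sqrt n$ and $1\le D\le n^{1/50}$. Fix $q<1/2$. There are a random 1-Lipschitz graphon and lists with the following properties. With probability tending to one, the lists have precision $q$ for latent intervals of radius $O(s/n)$. Every estimator of degree $D$ has risk at least $cD^{-24}(n^2K)^{-2/5}$.*

For polylogarithmic $D$ and $K\le n^{1/2-\varepsilon}$, this exceeds the oracle rate by a power of $n$.

## 4. Conclusion

Oracle accuracy does not require nearly perfect neighborhoods. After repair, a correct majority suffices, and with $\sqrt n$ layers any fixed correct fraction suffices. With polynomially fewer layers, $1/2$ is the exact threshold in the low-degree sense.

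The constant in Theorem 2 diverges as $q\downarrow1/2$, and we have not determined the width of the transition. We also do not know whether Assumption 3 can be dropped. Sparse networks, the range $K>n$ and the numerical performance of the method remain to be studied.

## Supplementary Materials

### S1. Auxiliary lemmas

In Sections S1–S3, the constants in $\lesssim$ depend only on $L,q,\kappa$. Let $\Delta^k$ be the diagonal part of $P^k$, and put $E^k=A^k-\mathbb EA^k$ and $U^k=E^k-\Delta^k$. Then $A^k=P^k+U^k$.

We will use
$$\frac{\lambda}{\sqrt{snK}}\le\rho(s)\ \text{ if }K\ge s/\lambda,\qquad \frac\lambda{sn}\le\rho(s),\qquad\frac{\lambda}{nK}\le\rho(s).\tag{S.1}$$
When $K\ge s/\lambda$, the minimum in (2.1) is its second entry, and $\lambda/\sqrt{snK}$ is the geometric mean of the two summands with weights $1/4$ and $3/4$. Next, $\lambda/(sn)$ is at most both $\lambda^2/s^2$ and $\lambda/\sqrt{snK}$. Finally, $\lambda/(nK)\le s^2/n^2+\lambda^2/(s^2K)\le\rho(s)$.

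Every $X\in\mathcal X$ is doubly stochastic, with $0\preceq X\preceq I$ and $\operatorname{tr}X\le n/(qs)$. For $0\preceq M\preceq I$, define the cost
$$Q_M(X)=\sum_k\operatorname{tr}\{(I-X)P^kMP^k\}=\frac12\sum_{i,l}X_{il}\sum_k\|(P^k_{i\cdot}-P^k_{l\cdot})M^{1/2}\|^2 .$$
Since $(I-X)^2\preceq I-X$, we have $\sum_k\|(I-X)P^kM^{1/2}\|_F^2\le Q_M(X)$.

**Lemma 1.** *Some $X^*\in\mathcal X$ satisfies $Q_M(X^*)\le2n^2Kh^2$ for all $0\preceq M\preceq I$.*

*Proof.* Choose $T_i\subseteq\widehat S_i\cap S_i$ of size $s_0=\lceil qs\rceil$, and let $C_j=\{i:j\in T_i\}\subseteq V_j$. Put $X^{(j)}=\mathbf 1_{C_j}\mathbf 1_{C_j}^\top/(s_0|C_j|)$, or zero if $C_j$ is empty. Each has trace at most $1/s_0$. Their sum $X^*$ has unit row sums and $0\le X^*_{il}\le X^*_{ll}$. If $X^*_{il}>0$, then $S_i\cap S_l\neq\emptyset$, so $d_{il}\le2h$. ∎

The next identity is known from determinantal sampling (Dereziński, Khanna and Mahoney, 2020). It lets us handle matrices that depend on the noise.

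**Lemma 2.** *Let $H=\sum_cv_cv_c^\top$ be a finite sum. There is a random index set $J$ with $\mathbb P(c\in J)\le\|v_c\|^2$ such that the projection $\Pi_J$ onto $\operatorname{span}\{v_c:c\in J\}$ has mean $H(I+H)^{-1}$.*

*Proof.* Give $J$ probability proportional to the Gram determinant of its vectors. These determinants sum to $\det(I+H)$. Appending a vector $g$ multiplies a Gram determinant by $\|(I-\Pi_J)g\|^2\le\|g\|^2$. This proves the inclusion bound, and also gives
$$\mathbb E\|(I-\Pi_J)g\|^2=\frac{\det(I+H+gg^\top)-\det(I+H)}{\det(I+H)}=g^\top(I+H)^{-1}g.\qquad∎$$

A *family* $\mathcal F$ is a finite set of nonzero vectors with entries in $n^{-6}\mathbb Z\cap[-1,1]$. Write $|\mathcal F|_0$ for its total number of nonzero entries and $\Pi_{\mathcal F}$ for the projection onto its span. At most $n^{Cb}$ families have $|\mathcal F|_0=b$. Write $\operatorname{off}(B)$ for $B$ with its diagonal set to zero.

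**Lemma 3.** *With probability at least $1-n^{-3}$, all of the following hold.*

(i) *For all $i\ne l$, both $|\sum_k(A^kA^k-P^kP^k)_{il}|$ and $|\sum_k(P^kU^k)_{ii}|$ are $O(\sqrt{nK\lambda})$, and $|\sum_k(\Delta^kE^k)_{il}|\lesssim\sqrt{K\lambda}$.*

(ii) *For all $V\subseteq[n]$, $\ \|\operatorname{off}(\sum_kE^kE^k)_{V\times V}\|\lesssim\sqrt{nK|V|\lambda}+|V|\lambda$.*

(iii) *For all families $\mathcal F,\mathcal F'$,*
$$\sum_k\|\Pi_{\mathcal F'}E^k\Pi_{\mathcal F}\|_F^2\lesssim K|\mathcal F||\mathcal F'|+(|\mathcal F|_0+|\mathcal F'|_0+n)\lambda .$$

(iv) *For all families $\mathcal F$ and all $n\times n$ zero-one matrices $Z$ with exactly one 1 per row,*
$$\Big|\sum_k\langle(I-Z)P^k\Pi_{\mathcal F},E^k\rangle\Big|^2\lesssim(|\mathcal F|_0+n)\lambda\sum_k\|(I-Z)P^k\Pi_{\mathcal F}\|_F^2 .$$

(v) *For every partition into at most $R+1$ groups, with averaging projection $\Pi$, the matrix with rows $\operatorname{vec}(\Pi E^k\Pi)$ has norm at most $\tau$.*

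*Proof.* Part (i) follows from Hoeffding's inequality. The missing diagonal shifts the means by at most $2K\le2\sqrt{nK}$.

For a fixed array $B$, the same inequality gives $|\sum_k\langle B^k,E^k\rangle|\lesssim\|B\|_F\sqrt x$ with probability at least $1-2e^{-x}$. A union bound over families and the $n^n$ choices of $Z$ gives (iv).

By a net argument, the projection of $E$ onto a fixed subspace of dimension $d$ has squared norm $O(d+x)$ with probability at least $1-2e^{-x}$. A union bound over pairs of families gives (iii). For (v), use $1/4$-nets in dimensions $K$ and at most $(R+1)^2$, and a union bound over at most $n^n$ partitions.

For (ii), we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $z$ has independent centered entries in $[-1,1]$, then $|z^\top Bz-\mathbb Ez^\top Bz|\lesssim\|B\|_F\sqrt x+\|B\|x$ with probability at least $1-2e^{-x}$. For a unit vector $u$,
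$$u^\top\operatorname{off}\Big(\sum_kE^kE^k\Big)u=\sum_k\|E^ku\|^2-\sum_{k,i}u_i^2\|E^k_{i\cdot}\|^2 .$$
The two terms have equal means. Each is a positive semidefinite form in the independent entries of $E$, with norm at most $2$ and trace at most $nK$. Their difference is therefore $O(\sqrt{nKx}+x)$ with probability at least $1-4e^{-x}$. Take $x=C|V|\lambda$ and a union bound over $V$ and a $1/4$-net of its unit sphere. ∎

This event does not involve the lists. We work on it for the rest of Sections S1–S3.

**Lemma 4.** $\ \bar\ell\lesssim\rho(s)+Q_I(\widehat X)/(n^2K)$.

*Proof.* In each round, an unassigned node $i$ joins a group with center $l$ with probability $\widehat X_{il}/\operatorname{tr}\widehat X$. Hence its final center is $l$ with probability at most $\widehat X_{il}$, and it is never assigned with probability at most $n^{-4}$. Group means minimize squared error, so
$$\mathbb E\sum_k\|P^k-\Pi P^k\Pi\|_F^2\le2\,\mathbb E\sum_k\|(I-\Pi)P^k\|_F^2\le4Q_I(\widehat X)+2 .$$
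Also $\sum_k\|\Pi\Delta^k\Pi\|_F^2\le K(R+1)\lesssim n^2K\rho(s)$ by (S.1).

Let $\Theta$ have rows $\operatorname{vec}\{\Pi(P^k-\Delta^k)\Pi\}$. The output $\widehat\Theta$ minimizes the squared distance to the matrix of Step 3 plus $4\tau^2$ times the rank. We argue as in Bunea, She and Wegkamp (2011). Let $B$ have rank $b$ and $\widehat\Theta$ have rank $\hat b$. By (v),
$$\begin{aligned}\|\widehat\Theta-\Theta\|_F^2&\le\|B-\Theta\|_F^2+2\tau(b+\hat b)^{1/2}\|\widehat\Theta-B\|_F+4\tau^2(b-\hat b)\\&\le\|B-\Theta\|_F^2+8\tau^2b+\tfrac14\|\widehat\Theta-B\|_F^2 .\end{aligned}$$
Thus $\|\widehat\Theta-\Theta\|_F^2\le3\|B-\Theta\|_F^2+16\tau^2b$.

One choice is $B=\Theta$. Another has rows $\operatorname{vec}(\Pi P^k\Pi)$ with each $\eta_k$ rounded to a grid of $m$ points. It has rank at most $m$, and $\|B-\Theta\|_F^2\lesssim n^2K\{m^{-2}+\rho(s)\}$. Put $v=\tau^2/n^2\asymp\lambda^2/s^2+\lambda/n\lesssim1$. Optimizing over $m$ gives
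$$\|\widehat\Theta-\Theta\|_F^2/(n^2K)\lesssim\rho(s)+\min\{v,(v/K)^{2/3}\}.$$
If $s^2\le n\lambda$, then $v\asymp\lambda^2/s^2$. Otherwise $v\lesssim s^2/n^2$. In both cases the right side is $O(\rho(s))$. ∎

It remains to bound $Q_I(\widehat X)$. Take $M=I$ for the plain metric, and for either metric write
$$G=\sum_k(P^kMP^k+P^kMU^k+U^kMP^k)+\mathcal R,\qquad\beta(X)=\sum_k\langle(I-X)P^kM,U^k\rangle .$$
The inequality $\langle G,\widehat X\rangle\ge\langle G,X^*\rangle$ gives
$$Q_M(\widehat X)\le Q_M(X^*)+2|\beta(X^*)|+2|\beta(\widehat X)|+\langle\mathcal R,\widehat X-X^*\rangle.\tag{S.2}$$

Suppose that $M=\mathbb E\Pi_{\mathcal F}$ for a random family with $\mathbb E|\mathcal F|_0\le n$. Independently, draw the position of the 1 in row $i$ of $Z$ from row $i$ of $X$. Then $\mathbb EZ=X$ and $\mathbb E\sum_k\|(I-Z)P^k\Pi_{\mathcal F}\|_F^2=2Q_M(X)$. By (iv) and Cauchy–Schwarz,
$$\Big|\sum_k\langle(I-X)P^kM,E^k\rangle\Big|\lesssim\sqrt{n\lambda\,Q_M(X)}\qquad\text{for all }X\in\mathcal X.\tag{S.3}$$

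### S2. Proof of Theorem 1

*The linear term.* The coordinate vectors form a family with $|\mathcal F|_0=n$, so (S.3) holds for $M=I$. To treat $\Delta^k$, cut $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals, and let $\Pi_0$ average over the nodes in each interval. The entries of $(I-X)P^k(I-\Pi_0)$ are at most $2L/\sqrt n$ in absolute value, and $\|\Delta^k\Pi_0\|_F^2\le2\sqrt n$. Therefore
$$|\beta(X)|\lesssim\sqrt{(n\lambda+K\sqrt n)\,Q_I(X)}+K\sqrt n .$$

*The diagonal of $\mathcal R$.* Let $\Gamma=\sum_kP^kP^k$ and $\epsilon=\sqrt{nK\lambda}+K\lambda$. If $|\xi_i-\xi_{i'}|\le L\lambda/n$, then rows $i$ and $i'$ of $\Gamma$ differ entrywise by at most $L^2K\lambda$. By (i), the minimum defining $a=\nu(i)$ is $O(\epsilon)$. Assumption 1 provides such an $i'\notin\{i,a\}$. Consecutive terms of
$$G_{ia},\ \Gamma_{ia},\ \Gamma_{i'a},\ G_{ai'},\ G_{ii'},\ \Gamma_{ii'},\ \Gamma_{ii}$$
then differ by $O(\epsilon)$. With (i), this gives $|\mathcal R_{ii}|\lesssim\epsilon$. The diagonal thus contributes $O(n\epsilon/s)$ to $\langle\mathcal R,X\rangle$.

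*The rest of $\mathcal R$.* We have $\operatorname{off}(\mathcal R)=\operatorname{off}(\sum_kE^kE^k)-\sum_k(\Delta^kE^k+E^k\Delta^k)$. By (i), the second sum contributes $O(n\sqrt{K\lambda})$. By (ii) and $\sum_j|V_j|=ns$, the first contributes in absolute value at most
$$\frac{C}{qs}\sum_j\big(\sqrt{nK|V_j|\lambda}+|V_j|\lambda\big)\lesssim n\sqrt{nK\lambda/s}+n\lambda .$$

Insert these bounds and Lemma 1 into (S.2), and absorb the term containing $Q_I(\widehat X)^{1/2}$. This gives
$$\frac{Q_I(\widehat X)}{n^2K}\lesssim h^2+\frac{\lambda}{nK}+\frac\lambda{sn}+n^{-3/2}+\sqrt{\frac{\lambda}{snK}} .$$
Since $snK\le n^3$, both claims follow from (S.1) and Lemma 4. ∎

### S3. Proof of Theorem 2

By Theorem 1 we may assume $K\le s$. The majority is used only in the next lemma, which shows that averaging columns by $M$ does not erase the signal.

**Lemma 5.** *For every $X\in\mathcal X$, $\ Q_I(X)\lesssim Q_M(X)+n^2Kh^2$.*

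*Proof.* Call a pair $(a,i)$ *near* if $d_{ai}\le3h$, and *far* otherwise. We construct a nonnegative matrix $\Phi$ with row sums at most one, split accordingly as $\Phi^{\rm near}+\Phi^{\rm far}$. With $\mu_a$ the row sums of $\Phi^{\rm near}$, it will satisfy
$$M\succeq\tfrac12\kappa^{-p}\Phi^\top\Phi,\qquad\min_a\mu_a-\|\Phi^{\rm far}\|\ge c(q,\kappa)>0.\tag{S.4}$$
Expanding the definition of $H$ gives
$$H=s^{-p-2}\sum_{a,j_1,\dots,j_p}\mathbf 1_C\mathbf 1_C^\top,\qquad C=\widehat S_a\cap V_{j_1}\cap\dots\cap V_{j_p}.\tag{S.5}$$

Under Assumption 3(a), set
$$w_{ai}=|\widehat S_i\cap N_a|/s,\qquad\Phi_{ai}=s^{-1}\mathbb 1\{i\in\widehat S_a\}\,w_{ai}^p .$$
Keep only $j_1,\dots,j_p\in N_a$ in (S.5), and apply Cauchy–Schwarz to these at most $(\kappa s)^p$ terms. For every $g\in\mathbb R^n$,
$$g^\top Hg\ge s^{-p-2}(\kappa s)^{-p}\sum_a\Big(\sum_{i\in\widehat S_a}g_i\,|\widehat S_i\cap N_a|^p\Big)^2=\kappa^{-p}\|\Phi g\|^2 .$$

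The relation $j\in N_a$ is symmetric, so $\sum_aw_{ai}\le\kappa s$. Hence $\Phi$ has column sums at most $\kappa$, and the Schur test gives $H_0:=\kappa^{-p}\Phi^\top\Phi\preceq I$. Matrix inversion reverses order, so
$$M=I-(I+H)^{-1}\succeq I-(I+H_0)^{-1}\succeq H_0/2 .$$

If $i\in\widehat S_a\cap S_a$, then $(a,i)$ is near and $S_i\subseteq N_a$, so $w_{ai}\ge q$. Thus $\mu_a\ge q^{p+1}$. If $(a,i)$ is far, then $i\notin S_a$ and $S_i\cap N_a=\emptyset$, so $w_{ai}\le1-q$. Thus $\Phi^{\rm far}$ has row sums at most $(1-q)^{p+1}$ and column sums at most $\kappa(1-q)^{p-1}$. Its norm is at most $\sqrt\kappa(1-q)^p\le q^{p+1}/2$. This proves (S.4).

Under Assumption 3(b), take $\Phi_{ai}=s^{-1}\mathbb 1\{i\in\widehat S_a\}$. This matrix is symmetric and stochastic, so $H=\Phi^\top\Phi\preceq I$ and $M\succeq H/2$. Moreover $\mu_a\ge q$ and $\|\Phi^{\rm far}\|\le1-q$. Again (S.4) holds.

In both cases,
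$$(\Phi g)_a=\mu_ag_a+(\Phi^{\rm far}g)_a+\sum_i\Phi^{\rm near}_{ai}(g_i-g_a).$$
By (S.4) and Cauchy–Schwarz,
$$\|g\|^2\lesssim g^\top Mg+\sum_{a,i}\Phi^{\rm near}_{ai}(g_i-g_a)^2 .$$
Sum this over the rows $g$ of all the matrices $(I-X)^{1/2}P^k$. The left side becomes $Q_I(X)$, and the first term on the right becomes $Q_M(X)$. The last term is at most $\sum_{a,i}\Phi^{\rm near}_{ai}\,nKd_{ai}^2\le9n^2Kh^2$. ∎

We now bound $Q_M(\widehat X)$. The sets in (S.5) have at most $s$ members, and $\operatorname{tr}H=n/s$. Lemma 2 gives
$$M=\mathbb E\Pi_{\mathcal F},\qquad\mathbb E|\mathcal F|\le n/s,\qquad\mathbb E|\mathcal F|_0\le n .$$
Thus (S.3) applies. Since $\|\Delta^kM^{1/2}\|_F^2\le\operatorname{tr}M\le n/s$, we obtain
$$|\beta(X)|\lesssim\sqrt{(n\lambda+Kn/s)\,Q_M(X)} .$$

Here $\mathcal R=\sum_kU^kMU^k\succeq0$, so only $\langle\mathcal R,\widehat X\rangle$ needs a bound. Diagonalize each $\widehat X^{(j)}$ to write $\widehat X=\sum_c\omega_cu_cu_c^\top$ with unit vectors $u_c$, where
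$$\sum_c\omega_c\le n/(qs),\qquad\sum_c\omega_c|\operatorname{supp}u_c|\le n/q .$$
Round the entries of each $u_c$ toward zero to $n^{-6}\mathbb Z$. The resulting matrix $X'$ satisfies $\|X'-\widehat X\|\le n^{-3}$. Hence $X'\preceq2I$, and so $X'\preceq3X'(I+X')^{-1}$. Lemma 2 gives a random family $\mathcal F'$, independent of $\mathcal F$, with
$$\widehat X\preceq3\,\mathbb E\Pi_{\mathcal F'}+n^{-3}I,\qquad\mathbb E|\mathcal F'|\le n/(qs),\qquad\mathbb E|\mathcal F'|_0\le n/q .$$
Averaging (iii) over both families, and using $\sum_k\|E^k\|_F^2\le n^3$, we get
$$\langle\mathcal R,\widehat X\rangle\le2\sum_k\operatorname{tr}(\widehat XE^kME^k)+2Kn/s\lesssim Kn^2/s^2+n\lambda .$$

Now (S.2) yields $Q_M(\widehat X)/(n^2K)\lesssim h^2+s^{-2}+\lambda/(nK)$. Since $K\le s$, we have $s^{-2}\le\rho(s)$. Lemmas 4 and 5 and (S.1) complete the proof. ∎

### S4. Proof of Theorem 3

By (S.1), the hypothesis forces $K<s/\lambda$, so $(snK)^{-1/2}\ge\max\{s^2/n^2,s^{-2}\}$. Hence $K\le n^3/s^5$ and $K\le s^3/n$, which imply
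$$K^3\le sn,\qquad n\le s^3K,\qquad s\le n^{3/5}.$$
Define $\delta$ by $snK\delta^4=\frac12(4D)^{-60}$, and let $r=\lfloor1/(2\delta)\rfloor$. Then $r\ge(snK)^{1/4}$, so $r\ge K$ and $r^2\ge n/s$.

*The prior.* Form $m=\lfloor n/(s+2)\rfloor-1$ fixed *cells* of $s+2$ nodes, and divide each cell into fixed *couples*. Draw the following independently and uniformly:

- a label in $[r]$ for each cell, written $a(i)$ for a node $i$ of that cell;
- opposite signs $\sigma_i\in\{\pm1\}$ for the two members of each couple;
- a sign $\gamma^k_{ab}=\gamma^k_{ba}$ for each layer and each unordered pair of labels.

For $e=(\{i,j\},k)$, set
$$P^k_{ij}=\tfrac12(1+W_e),\qquad W_e=\delta\,\sigma_i\sigma_j\,\gamma^k_{a(i)a(j)},$$
with $W_e=0$ if $i$ or $j$ lies in no cell.

Place the $2r$ types $(a,\sigma)$ and the leftover nodes at $2r+1$ equally spaced points of $[0,1]$, and let $\eta_k=k/K$. The probabilities differ by at most $\delta\le\min\{1/(2r),1/K\}$. They therefore extend to a symmetric graphon that is 1-Lipschitz in each argument.

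For a node in a cell, let $S_i$ be the nodes of that cell with its sign, and let $\widehat S_i$ be the cell without its own couple. Exactly half of this list is correct. The leftover nodes number between $s+2$ and $2s+3$. They form one oracle neighborhood, with lists given by an $s$-regular circulant graph. All the assumptions hold, and the lists are deterministic.

*Reduction to cumulants.* This step follows Schramm and Wein (2022). Fix $e_0$ with endpoints in two different cells. For a set $\alpha$ of observed entries, let $c_\alpha$ be the joint cumulant of $W_{e_0}$ and $(W_e)_{e\in\alpha}$.

Generate $Y_e=2A_e-1$ as follows. Draw independent $\zeta_e\in\{-1,0,1\}$ with probabilities $1/4,1/2,1/4$. Put $Y_e=\zeta_e$ if $\zeta_e\ne0$, and otherwise draw a sign with mean $2W_e$. Then $\mathbb E[2\zeta_eY_e\mid W]=1$.

Let $\psi=\sum_{|\alpha|\le D}c_\alpha\prod_{e\in\alpha}2\zeta_e$, and write $Y^\alpha=\prod_{e\in\alpha}Y_e$. For $|\alpha|\le D$, the moment-cumulant formula gives
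$$\mathbb E[\psi Y^\alpha]=\sum_{\alpha'\subseteq\alpha}c_{\alpha'}\,\mathbb EW^{\alpha\setminus\alpha'}=\mathbb E[W_{e_0}Y^\alpha].$$
Every polynomial $g$ of degree at most $D$ thus has $\mathbb E[gW_{e_0}]=\mathbb E[g\psi]$, and so
$$\mathbb E(g-W_{e_0})^2\ge\mathbb EW_{e_0}^2-\mathbb E\psi^2,\qquad\mathbb E\psi^2=\sum_{|\alpha|\le D}2^{|\alpha|}c_\alpha^2 .\tag{S.6}$$

*Bounding one cumulant.* Entries touching leftover nodes give zero cumulants, so we ignore them. For a multiset $T$ of entries, let $C(T)$ be the set of cells it touches. Call a partition $\theta$ of $C(T)$ into classes *admissible* if:

1. every couple contains an even number of endpoints of $T$;
2. for every layer and every unordered pair of classes, possibly equal, the number of corresponding entries of $T$ is even;
3. the multigraph that $T$ induces on the classes is connected.

Let $T$ consist of $e_0$ and $\alpha$, and put $F=|\alpha|+1$. We claim that
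$$|c_\alpha|\le F^{4F}\delta^F\max_{\theta\text{ admissible}}r^{-(|C(T)|-|\theta|)},\tag{S.7}$$
where an empty maximum is zero.

We condition on the labels, as in Even, Giraud and Verzelen (2025). For $B\subseteq T$, let $\chi_B$ be the conditional joint cumulant of $(W_e)_{e\in B}$. It depends only on the labels of $C(B)$. The expansion of a cumulant of order $b$ into moments has coefficients of total absolute value at most $b^b$, so $|\chi_B|\le(|B|\delta)^{|B|}$.

Moreover, $\chi_B=0$ unless the partition of $C(B)$ by label is admissible for $B$. If condition 1 or 2 fails, flipping one of the independent signs negates the cumulant. If condition 3 fails, the variables split into two independent sets.

The law of total cumulance gives $c_\alpha=\sum_\pi\operatorname{Cum}(\chi_B:B\in\pi)$, summed over at most $F^F$ partitions $\pi$ of $T$. The labels are independent, so a term vanishes unless the blocks of $\pi$ are connected through shared cells. Expand each remaining term into products of moments, at the cost of a factor $F^F$. Each product corresponds to merging the blocks into sets $T_1,T_2,\dots$, and its absolute value is at most
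$$F^F\delta^F\prod_u\mathbb P\{\text{the labels are admissible for every block in }T_u\}.$$

If this is nonzero, condition 1 gives $|C(T_u)|\le|T_u|$. There are then at most $F^F$ joint choices of partitions $\theta_u$ of the sets $C(T_u)$. The labels induce $\theta_u$ with probability at most $r^{-(|C(T_u)|-|\theta_u|)}$.

For a contributing choice, let $\theta$ be the partition of $C(T)$ generated by the $\theta_u$. It is admissible, because merging classes preserves evenness and the blocks are connected through shared cells. Counting the mergers gives $|C(T)|-|\theta|\le\sum_u(|C(T_u)|-|\theta_u|)$. This proves (S.7).

*Summing.* If $\theta$ is admissible, then $F$ is even, $T$ touches at most $F$ couples and at most $F/2$ layers, and $|\theta|\le F/2+1$. The last bound holds because the graph on the classes is connected and has at most $F/2$ distinct edges.

To count the pairs $(\alpha,\theta)$, first record which endpoints share a couple, a cell or a class. Also record which entries share a layer, and which member of its couple each endpoint is. There are at most $(2F)^{6F}F^F4^F$ records.

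The entry $e_0$ fixes two cells, two couples and one layer. A record with $b$ cells can therefore be completed in at most $m^{b-2}s^{F-2}K^{F/2-1}$ ways. Since $m\le n/s\le r^2$,
$$m^{b-2}s^{F-2}K^{F/2-1}\,r^{-2(b-|\theta|)}\le m^{|\theta|-2}s^{F-2}K^{F/2-1}\le(snK)^{F/2-1}.$$
Combining this with (S.7),
$$\mathbb E\psi^2\le\delta^4\sum_{\substack{2\le F\le D+1\\F\text{ even}}}(2F)^{15F}(snK\delta^4)^{F/2-1}\le(4^{30}+1)\delta^4.\tag{S.8}$$
For $F\ge4$ we used $2F\le4D$ and $15F\le60(F/2-1)$.

For large $n$, the right side of (S.8) is at most $\delta^2/2$. By (S.6), the mean squared error at $e_0$ is at least $\delta^2/8$. At least half of all entries join two different cells, so $\mathbb E\ell(\widehat P)\ge\delta^2/16$. ∎

### S5. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For this choice of $s$, we have $\rho(s)\lesssim\lambda^2\rho_*$. The quantity $(snK)^{-1/2}$ has order $n^{-3/4}K^{-1/2}$ when $K\le\sqrt n$, and order $\rho_*$ otherwise. Theorems 1 and 2 give the upper bounds.

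For the lower bound $\rho_*$, divide the nodes into $r\asymp\rho_*^{-1/2}$ known groups with sizes between $s+2$ and $2s+3$. Use these as oracle neighborhoods, with circulant lists inside them. Divide the layers into $\min(K,r)$ known groups of nearly equal size, and place both kinds of groups at equally spaced positions.

Give each block the probability $(1\pm c/r)/2$, with independent signs subject to symmetry. Each sign affects $O\{n^2K/(r^2\min(K,r))\}=O(r^2)$ observations, so its two alternatives have Kullback–Leibler divergence $O(c^2)$. For small $c$, every test of that sign errs with probability bounded below. Every estimator therefore has Bayes risk $\gtrsim r^{-2}\asymp\rho_*$.

Theorem 3 supplies the upper right entry when $(snK)^{-1/2}>\rho(s)$. Otherwise that entry is within a logarithmic factor of $\rho_*$. ∎

*Proof of Proposition 1.* Put $u_i=|2\xi_i-1|$ and $\sigma_i=\operatorname{sign}(2\xi_i-1)$. These are independent and uniform. Let $\widehat S_i$ be the $s$ other nodes nearest to $i$ in $u$. By Chernoff bounds, with probability tending to one every list has radius $O(s/n)$ in $u$ and at least $qs$ members with its owner's sign. Those members are correct.

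Let $r=\lceil(4D)^{12}(n^2K)^{1/5}\rceil$ and $\delta=1/(2r)$, so that $K\le r=O(n^{0.74})$. Cut $[0,1]$ into $r$ equal intervals, and let $a(i)$ be the interval containing $u_i$. Let $\phi$ be a tent of height one on each interval. Set $P^k_{ij}=(1+W_e)/2$ with
$$W_e=\delta\,\phi(u_i)\phi(u_j)\,\sigma_i\sigma_j\,\gamma^k_{a(i)a(j)} .$$
Linear interpolation between layers gives a 1-Lipschitz graphon.

Condition on all the $u_i$, which fixes the lists. With probability tending to one, each interval contains at most $2n/r$ nodes. Apply the argument of Section S4 with intervals as cells and single nodes in place of couples.

The labels are now fixed and distinct. Hence $|c_\alpha|\le(F\delta)^F$, and $c_\alpha=0$ unless the partition into single cells is admissible. Each record has at most $\{r(2n/r)^2K\}^{F/2-1}$ completions. Since $r(2n/r)^2K\delta^4\le\frac12(4D)^{-60}$, the summation in (S.8) again gives $\mathbb E\psi^2=O(\delta^4)$.

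By (S.6), an entry joining different cells has conditional mean squared error at least $\frac14\delta^2\phi(u_i)^2\phi(u_j)^2-O(\delta^4)$. The excluded events have probability $o(1)$, and $\mathbb E\phi(u_i)^2\phi(u_j)^2=1/9$. The risk is therefore $\gtrsim\delta^2\asymp D^{-24}(n^2K)^{-2/5}$. ∎
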